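# On the order of arm-passes for streaming bandits under budgets and a memory bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine how many passes over a stream of $K$ arms a bandit algorithm with memory $M$ needs when its pulls consume $d$ limited resources. Without budgets, $O(\log\log T)$ passes give nearly $\sqrt{KT}$ regret. For long horizons, we show that one budget makes the optimal number of passes $\Theta(\log_M K+\log\log T)$, and that $d\ge2$ budgets make it $\Theta(d\log_M K\cdot\log\log T)$. The cost of limited memory is thus added to the cost of learning under one budget, and multiplies it under two or more.

## 1 Introduction

In this paper we study regret minimization for a learner that is short of two things at once. It can hold only $M$ of the $K$ arms, and it reaches the others by making passes over a stream. Each of its $T$ pulls also uses up some of $d$ resources, each of which has a fixed budget.

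[Rathod, 2021] asked how few passes are compatible with regret of order about $\sqrt T$, and proposed a schedule with $O(\log\log T)$ passes. The applications given there include dynamic pricing and crowdsourcing. Both come with budgets, since a seller has finite stock and an employer has finite money.

Later work settled the question without budgets. With $B$ passes, the optimal regret is $K^{1-\alpha_B}T^{\alpha_B}$ up to logarithmic factors, for any memory between 2 and $K/2$ [Agarwal et al., 2022; He et al., 2025]. Here
$$\alpha_B=\frac{2^B}{2^{B+1}-1}.$$
The algorithms behind this result carry a good arm, or an estimate of its mean, along the stream. Under budgets this fails for two reasons. The optimal policy is a mixture, so the worth of an arm depends on partners that may not be in memory. Also, an arm of the optimal mixture may be very costly to pull alone, so we cannot simply sample it until its mean is known.

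Write $\ell=\log K/\log M$. Our contributions:

- For $d\ge2$ budgets, we give an algorithm with regret $\tilde O(K^{1-\alpha_B}T^{\alpha_B})$ in $O(d\ell B)$ passes. The notation $\tilde O$ hides a polynomial in $d$ and $\log T$.
- For one budget, we obtain the same regret in $B+O(\ell)$ passes.
- We prove matching lower bounds. In particular, from two budgets on, the $\Theta(d\ell)$ passes must be paid again at each scale of accuracy.

The outcome is the following table. The constants are absolute, and the parameter ranges are given in Theorem 5.4.

| Budgets | Passes for regret $T^{1/2+\eta}$ | Passes for regret $\tilde O(\sqrt{KT})$ |
|---|---|---|
| $d=0$ (known) | $\Theta(\log\frac1\eta)$ | $\Theta(\log\log T)$ |
| $d=1$ | $\Theta(\ell+\log\frac1\eta)$ | $\Theta(\ell+\log\log T)$ |
| $d\ge2$ | $\Theta(d\,\ell\log\frac1\eta)$ | $\Theta(d\,\ell\log\log T)$ |

We first describe the model, then the algorithm, and then the lower bounds. The lemmas are proved in the appendix.

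## 2 Related work

Regret under bounded arm memory was studied by [Liau et al., 2018], [Chaudhuri and Kalyanakrishnan, 2020] and [Rathod, 2021]. The single-pass rate is due to [Maiti et al., 2021] and [Wang, 2023]. [Agarwal et al., 2022] found the exponents $\alpha_B$, and [He et al., 2025] found the dependence on $K$ and $M$. The same exponents occur for batched bandits [Perchet et al., 2016; Gao et al., 2019], from which we take our grids of accuracies and times.

Bandits with budgets, or knapsacks, were introduced in this generality by [Badanidiyuru et al., 2018]. Our calibration step uses optimism in the manner of [Agrawal and Devanur, 2014], and the barycentric spanners of [Awerbuch and Kleinberg, 2008]. [Simchi-Levi et al., 2019] limit the number of switches between arms, but not the memory. We know of no earlier pass bounds under budgets.

Without noise, our problem is linear programming in a stream [Chan and Chen, 2007]. [Assadi et al., 2019] solve $d$-dimensional programs in $O(dp)$ passes and about $K^{1/p}$ space, and prove a space lower bound of order $K^{1/2p}$ for $p$ passes in the plane. Their algorithm is the reweighting method of [Clarkson, 1995], with large multipliers and with weights recomputed in each pass. We borrow this scheme. Recursive planar hard instances appear in those two streaming papers and in [Braverman et al., 2021]. Lemmas 5.1 and 5.2 are noiseless encodings in that tradition. We prove them because we need explicit margins, and we use them only as tools. Our subject is how this geometric difficulty combines with noise and regret.

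## 3 Preliminaries

### 3.1 RAM model with budgets

A pull of arm $i\in[K]$ returns a fresh independent sample consisting of a reward in $[0,1]$ and a consumption vector in $[0,1]^d$. Their means are $r_i$ and $c_i$. A null arm $0$, with no reward and no consumption, is always available. Each resource has budget $T/2$. Once less than one unit of some resource remains, only the null arm may be played.

A *mixture* $x$ is a distribution on arms. We write $r(x)=\sum_i x_ir_i$, and likewise for other quantities. The regret is measured against the usual linear programming benchmark:
$$\mathrm{OPT}=\max\{r(x):c(x)\le 1/2\},\qquad R_T=T\cdot\mathrm{OPT}-E[\text{total reward}].$$
Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

The arms arrive in a fixed order. The algorithm may load or skip the next arm, drop a stored arm, or rewind the stream to begin a new pass. It can pull only stored arms. *Memory $M$* means that between steps it keeps at most $M$ arms and $M$ words of $\lceil\log T\rceil$ bits, as in the word RAM model of [Rathod, 2021]. It knows $K$, $d$ and $T$, it may be randomized, and computation within a step is unrestricted.

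Logarithms written $\log$ have base 2. Throughout, $C$ is a sufficiently large absolute constant, and we assume
$$d\ge1,\qquad K\le T,\qquad (d\log T)^C\le M\le K^{1/C}.\tag{1}$$
We put $D=d+1$ and $L=100\log T$.

### 3.2 The max–min form

In the *max–min problem*, a pull of arm $i\in\{0,\dots,K\}$ returns $Y\in\{-1,1\}^D$ with mean $\mu_i$. Let $\Lambda$ be the probability simplex in $\mathbb R^D$. By the minimax theorem, the value of a set $S$ of arms is
$$V(S)=\max_{x\text{ on }S}\ \min_j\ \mu(x)_j=\min_{\lambda\in\Lambda}\ \max_{i\in S}\ \lambda\cdot\mu_i .$$
Let $V$ be the value of the set of all arms. The *loss* of a set $W$ of rounds is $|W|V-\min_j\sum_{t\in W}Y_{t,j}$. It is subadditive over disjoint sets of rounds.

**Lemma 3.1.** *Let $R_0\ge\sqrt{LT}$. Suppose that on every instance a max–min algorithm has total loss at most $R_0$ with probability at least $1-1/T$. Then the budgeted problem has an algorithm with the same passes and memory, and regret $O(R_0)$.*

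### 3.3 Pointer chasing

Alice holds $a:[m]\to[m]$ and Bob holds $b:[m]\to[m]$. Let $p_0=1$. Let $p_t=a(p_{t-1})$ for odd $t$ and $p_t=b(p_{t-1})$ for even $t$. For a given $k$, call the input $\pi=(a,b)$ *even* or *odd* according to the parity of $p_k$.

**Theorem 3.2** ([Mao et al., 2024, Corollary 1.3], improving [Nisan and Wigderson, 1993]). *Consider a randomized protocol with at most $k-1$ messages, the first sent by Alice. If it finds the parity of $p_k$ with error at most $1/3$ on every input, then it communicates $\Omega(m/k)$ bits.*

## 4 Multi pass algorithm

### 4.1 Intuition behind Test-and-Repair

We keep a growing set $S$ of arms. Think of $\lambda\in\Lambda$ as a vector of prices. An arm outside $S$ deserves attention if it beats $V(S)$ at prices that are nearly optimal for $S$.

Deciding this to accuracy $\delta$ takes about $\delta^{-2}$ pulls, and each may cause a constant loss. We therefore watch the running sum of the outcomes at $D$ prices that span all nearly optimal prices, and we stop once the sum is large at any of them. At that point the imbalance is small enough to be cancelled by a mixture of stored arms. The test and its repair together lose only $V-V(S)+O(\delta)$ per round.

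Clarkson's method makes only $O(d\ell)$ mistakes over the whole run. The difficulty is to know when the current solution is good, because testing at a finer accuracy is affordable only then. In general we wait $O(d\ell)$ passes at each accuracy. With one budget the prices form a segment, and one pass can certify the solution.

### 4.2 Description of Test-and-Repair

**Frames.** A *frame* $F$ of accuracy $\delta\in(0,1]$ on $S$ consists of a level $v$, prices $\lambda_1,\dots,\lambda_D\in\Lambda$, and a rule for choosing mixtures. With $\|Z\|_F=\sum_j|\lambda_j\cdot Z|$, we require:

- **(F1)** $\lambda_j\cdot\mu_i\le v$ for all $j$ and all $i\in S$.
- **(F2)** For each $Z\in\mathbb R^D$ with $\|Z\|_F\le\delta/2$, the rule gives a mixture $x$ on $S$ with $Z+\mu(x)\ge v-3\delta$.

These imply $V(S)\le v\le V(S)+3\delta$, and so $-1\le v\le4$. The frame is *good* if $V\le v+2\delta$, and *bad* otherwise. The routine Calibrate$(S,\delta)$, given in the proof of Lemma 4.1, builds a frame by pulling stored arms only.

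**Repair.** Suppose that $n$ outcomes have sum $nv'+Z$, where $v'\ge v$. Suppose also that $\|Z\|_F\le N\delta/2$ and $N\ge L/\delta^2$. An *$N$-round repair* makes $N$ pulls from the mixture that (F2) gives for $Z/N$. By Hoeffding's inequality, with high probability their sum is at least its mean minus $N\delta$. The $n+N$ rounds then have loss at most
$$(n+N)(V-v+4\delta).\tag{2}$$

**Test of arm $i$ against $F$.** Let $A=L/\delta$ and $\bar\lambda=\frac1D\sum_j\lambda_j$. Pull $i$ repeatedly, keeping $Z=\sum_t(Y_t-v-\delta)$. After each pull:

1. If $\lambda_j\cdot Z\ge A$ for some $j$, stop and *flag* the arm.
2. Otherwise, stop without a flag if $\bar\lambda\cdot Z\le-A$ or if $\lceil2L/\delta^2\rceil$ pulls have been made.

After stopping, run a repair with $N=\lceil12DL/\delta^2\rceil$.

**Screening pass.** Test each arriving arm against every frame in the current list, with fresh samples. If it receives $n$ flags, *select* it with probability $\min(1,M^{n/2}/K)$. Selected arms join $S$ permanently.

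**Checking pass ($d=1$).** Consider a frame with accuracy $\epsilon$, level $u$ and prices $\lambda_1,\lambda_2$. Put $W_i=\max_j|\lambda_j\cdot\mu_i-u|$. The frame is an *anchor* if there is a $\lambda_0\in\Lambda$ such that
$$\lambda_0\cdot\mu_i+W_i/4\le u+20\epsilon\qquad\text{for all } i\in\{0,\dots,K\}.\tag{3}$$
The algorithm need not know $\lambda_0$.

A checking pass uses an anchor to examine a later frame with level $v$ and accuracy $\delta\le\epsilon$. Let $\delta'=\delta/552$ and $n_1=\lceil L/\delta'^2\rceil$. Each arm $i$, including arm $0$, is *measured* as follows:

1. Pull it, keeping $Z=\sum_t(Y_t-u)$, until $\max_j|\lambda_j\cdot Z|\ge n_1\epsilon$ or $n_1$ pulls have been made. The prices here are those of the anchor.
2. Record its empirical mean $\hat\mu_i$ and the radius $\omega_i=\sqrt{L/n}$, where $n$ is the number of pulls.
3. Run an $8n_1$-round repair with the anchor.

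Define
$$I(z)=\{\lambda\in\Lambda:\ \lambda\cdot\hat\mu_i-\omega_i\le z\text{ for all }i\}.$$
Since $\Lambda$ is a segment, $I(z)$ is either empty or an interval cut out by at most two arms. We maintain $I(v+2\delta)$ and $I(v+7\delta)$ along the stream, keeping only the arms that currently cut them out. The pass *accepts* if $I(v+2\delta)\neq\emptyset$. In that case the arms that cut out $I(v+7\delta)$ join $S$.

**Parameters.** Fix an integer $1\le B\le\log T$. Let $\alpha=\alpha_B$, $h=\lceil2\ell\rceil$ and
$$P=B+4h\quad(d=1),\qquad P=B(Dh+1)\quad(d\ge2).$$
Let $\Psi=C_0(PDL)^2$ for a large absolute constant $C_0$, and let $n_*=T/(\Psi K)$. We assume $n_*\ge1$, since otherwise the regret bound below is trivial. Put $\delta_w=n_*^{-(1-2^{-w})\alpha}$ for $0\le w\le B$. Then
$$\delta_0=1,\qquad \delta_{w-1}/\delta_w^2=n_*^{\alpha},\qquad \delta_B=n_*^{\alpha-1},\qquad \delta_B^{-2}\le n_*.\tag{4}$$

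**Algorithm 1: Test-and-Repair**

1. Set $S=\{0\}$ and start an empty list of frames. If $d=1$, let the anchor be Calibrate$(S,1)$.
2. For each phase $w=1,\dots,B$:
   - If $d\ge2$, repeat $Dh+1$ times: append Calibrate$(S,\delta_w)$ to the list and make a screening pass.
   - If $d=1$, let $F=$ Calibrate$(S,\delta_w)$ and make a checking pass for $F$. If it rejects, append $F$ to the list, make a screening pass, and repeat this step. If it accepts, replace the anchor by Calibrate$(S,\delta_w)$ and end the phase.
3. Run Calibrate$(S,\delta_B)$ and play its mixture for $Z=0$ until time $T$.

If the algorithm is about to exceed memory $M$ or $P$ passes, it plays arm $0$ from then on.

### 4.3 Preliminary arguments for regret analysis

A call of a routine *succeeds* if the concentration bounds used for it hold. Given the past, each call fails with probability at most $T^{-10}$. There are at most $T$ calls. Lemmas 4.3 to 4.5 assume that all calls so far have succeeded.

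**Lemma 4.1.** *Let $t^*=(16DL)^2|S|/\delta^2\le T$. With probability at least $1-T^{-10}$, Calibrate$(S,\delta)$ returns a frame within $t^*$ rounds, with loss at most $t^*(V-V(S)+2\delta)$. The frame can be stored in $O(D|S|)$ words.*

**Lemma 4.2.** *A test always stops with $\|Z\|_F\le 6DA$, so its repair is well defined. Moreover:*

1. *If $\lambda_j\cdot\mu_i\le v$ for all $j$, then arm $i$ is flagged with probability at most $De^{-2L}$.*
2. *If $\bar\lambda\cdot\mu_i\ge v+2\delta$, then it is flagged with probability at least $1-2e^{-L/4}$.*

The next two lemmas show that screening makes progress and stores few arms. Arms that fall under neither case of Lemma 4.2 may be flagged inconsistently from pass to pass, and the proofs allow for this.

**Lemma 4.3.** *At most $Dh$ frames in the list are bad.*

**Lemma 4.4.** *Algorithm 1 uses $O(P^3D^3L\sqrt M)$ arms and words. By (1), this is at most $M$.*

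The last lemma is specific to one budget.

**Lemma 4.5.** *Let $d=1$. Every frame of accuracy 1 is an anchor. A checking pass that uses an anchor accepts every good frame. Whenever it accepts, the frame of accuracy $\delta$ calibrated next is an anchor.*

**Theorem 4.6.** *The budgeted problem has an algorithm with memory $M$, at most $P$ passes, and regret*
$$R_T=O\big(P\,d\log T\cdot K^{1-\alpha_B}\,T^{\alpha_B}\big).$$
*Here $P=B+O(\ell)$ for $d=1$, and $P=O(d\ell B)$ for $d\ge2$.*

*Proof.* Assume that all calls succeed. For $d\ge2$ the number of passes is $P$ by construction. For $d=1$, every rejected frame is bad by Lemma 4.5, so there are at most $2h$ rejections by Lemma 4.3. Each rejection costs two passes, and there are $B$ accepting passes. The total is at most $P$. The memory suffices by Lemma 4.4.

We claim that after phase $w$,
$$V-V(S)\le23\delta_w.\tag{5}$$
This is trivial for $w=0$. For $d\ge2$, one of the $Dh+1$ frames of the phase is good, which gives $V\le v+2\delta_w\le V(S)+5\delta_w$. For $d=1$, the new anchor gives $V\le u+20\delta_w\le V(S)+23\delta_w$.

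**Bifurcation of the loss.** We split the loss into the part $R^{(1)}$ from calibrations, tests and measurements, including their repairs, and the part $R^{(2)}$ from the final play.

Assign each test to the phase in which its frame was made. Assign each other call to the phase in which it runs, with the first and last calibrations assigned to phases $1$ and $B$. By Lemma 4.1, (2), (3) and (5), a call assigned to phase $w$ has length at most $\beta/\delta_w^2$ and loss at most $27\beta\delta_{w-1}/\delta_w^2$. Here $\beta=O(D^2L^2K)$ for a calibration, and $\beta=O(DL)$ for a test or a measurement.

There are at most $4P$ calibrations, $P^2K$ tests and $P(K+1)$ measurements. So the values of $\beta$ sum to at most $\Psi K$ if $C_0$ is large. By (4), these calls take at most $\Psi Kn_*=T$ rounds, so none is cut short by the horizon. Also $R^{(1)}\le27\Psi Kn_*^\alpha$.

By (F2), (5) and Hoeffding's inequality,
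$$R^{(2)}\le26\delta_BT+\sqrt{LT}=26\Psi Kn_*^\alpha+\sqrt{LT}.$$
Finally, $\Psi Kn_*^\alpha=(\Psi K)^{1-\alpha}T^\alpha\le\sqrt\Psi\,K^{1-\alpha}T^\alpha$. Lemma 3.1 completes the proof. ∎

## 5 Lower bounds on the number of passes

### 5.1 Intuition

Suppose the learner holds an arm that earns $1/2$ and spends exactly on budget. Deciding whether anything better exists is a feasibility problem for $K$ linear inequalities in $d$ prices. For $d=1$ this is an intersection of intervals, as in the checking pass. For $d\ge2$ it can encode $\Omega(d\ell)$ steps of pointer chasing.

We hide $B$ such problems in one instance, at decreasing scales. Problem $j$ is statistically invisible until a time $t_{j-1}$. It must be solved by a time $t_j$, or the learner may have ignored a better mixture for too long. So the passes spent on different problems are disjoint. To keep the problems from interfering, we place each one inside the set of prices that are feasible for all earlier ones.

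### 5.2 Preliminary arguments

**Prices.** Describe arm $i$ by the affine function $f_i(\lambda)=r_i+\lambda\cdot(\frac12-c_i)$ on $\mathbb R^d$. If a convex combination of the $f_i$ is a constant $V'$, then the corresponding mixture spends exactly on budget, and so $\mathrm{OPT}\ge V'$.

Let $a_t$ be the arm pulled in round $t$. Total consumption never exceeds $T/2$, so the expected reward is at most $E\sum_tf_{a_t}(\lambda)$ for every $\lambda\ge0$. Hence
$$R_T\ \ge\ E\sum_{t\le T}\big(V'-f_{a_t}(\lambda)\big)\qquad\text{whenever }\lambda\ge0\text{ and }V'\le\mathrm{OPT}.\tag{6}$$

**Small arms.** All our arms have independent Bernoulli coordinates. An arm is *neutral* if $f\equiv1/2$. It is *$\xi$-small* if $|f(0)-1/2|\le\xi$ and $\|\nabla f\|_1\le\xi$. Since $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1/2))\le4(p-1/2)^2$, a $\xi$-small arm has divergence at most $8\xi^2$ from a neutral one. The chain rule and Pinsker's inequality give:

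> **(I)** Replacing any neutral arms by $\xi$-small arms changes the law of the first $t$ rounds by at most $2\xi\sqrt t$ in total variation.

**Simulation.** Let $m=M^5$, and let $n$ be the largest even integer with $m^n\le\sqrt K$, so that $n=\Theta(\ell)$. Let $g=\max(1,\lfloor(d+2)/4\rfloor)$ and $k=gn=\Theta(d\ell)$. By (1), $12\le k\le M$.

Suppose that some arms belong to Alice, some belong to Bob, and the rest are public. All of Alice's arms precede all of Bob's. Each owned arm is determined by a label of $O(\log K)$ bits known to its owner.

The players can then continue a run from any publicly known configuration. Bob sends the labels of his stored arms, and Alice starts running the algorithm. When it is about to load an arm of the other player, the current player hands over the run. The message contains the memory, the labels of the stored arms, the time, the stream position, the remaining budgets and $O(1)$ counters. It has $O(M^2)$ bits, and a handover occurs at most twice per pass.

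A stretch with at most $k/4$ rewinds therefore needs at most $k/2+5\le k-1$ messages, counting an empty first message and the answer. It uses $O(M^3)$ bits, while $m/k\ge M^4$. Theorem 3.2 gives:

> **(S)** No such simulation finds the parity of $p_k$ with error at most $1/3$ on every input.

**Encodings.** Put $q=1/(100m^2)$ and $\gamma_0=q^{n^2+n}/2=K^{-O(\ell)}$.

**Lemma 5.1.** *Each of the following can be arranged with points $(x_\sigma,y_\sigma)\in[0,0.01]\times[-0.01,0.01]$ indexed by $\sigma\in[m]^n$. In both parts, $\sigma\ne\tau$ are arbitrary and $j$ is the first position at which they differ.*

*(a) There are slopes $s^0_\tau\in[0.9,1.1]$ and $s^1_\tau\in[-1.1,-0.9]$ with*
$$y_\sigma-y_\tau-s_\tau^{\,j\bmod2}(x_\sigma-x_\tau)\ge\gamma_0.$$

*(b) There are slopes $s_\tau\in[-0.1,0.1]$ with*
$$(-1)^j\big[y_\sigma-y_\tau-s_\tau(x_\sigma-x_\tau)\big]\ge\gamma_0.$$

For $p\in[m]$ and $\tau\in[m]^n$, put $\tau_0=p$. The pair $(p,\tau)$ is *Alice's* if $\tau_j=a(\tau_{j-1})$ for all odd $j$. It is *Bob's* if $\tau_j=b(\tau_{j-1})$ for all even $j$. The true $n$-step path $\sigma$ from $p$ belongs to both players. Any other string of Alice's with start $p$ first differs from $\sigma$ at an even position, and any other string of Bob's does so at an odd position.

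**Lemma 5.2.** *Let $d\ge2$. There is a $\gamma\in(0,1/3]$ with $\gamma\ge K^{-O(d\ell)}$ for which the following holds. Each input $\pi$ gives a list $\Phi(\pi)$ of at most $4d\sqrt K$ affine functions on $\mathbb R^d$. The list is a part known to Alice followed by a part known to Bob, both of fixed length. Each function has a label of $O(\log K)$ bits, and the absolute values of its coefficients, including the constant term, sum to at most 1. Moreover:*

1. *If $\pi$ is even, some $z\in[-1,1]^d$ has $\max_{\phi\in\Phi(\pi)}\phi(z)\le-\gamma$.*
2. *If $\pi$ is odd, there are $z\in[-5,5]^d$ and $G\ge\gamma$ such that $\max_{\phi\in\Phi(\pi)}\phi(z)=G$, and some convex combination of the functions is identically $G$.*

### 5.3 The regret lower bound

Let $\Pi(B)=\ell+B$ if $d=1$, and $\Pi(B)=d\ell B$ if $d\ge2$.

**Theorem 5.3.** *There are absolute constants $c,C_1>0$, independent of $C$, with the following property. For every integer $1\le B\le\log\log T-1$, an algorithm with memory $M$ and fewer than $c\,\Pi(B)$ passes has, on some instance,*
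$$R_T\ \ge\ K^{-C_1d\ell B}\;T^{\alpha_{B-1}}.$$

For $B=1$ we have $\alpha_0=1$, so with fewer than $c\,d\ell$ passes the bound is linear in $T$.

*Proof.* Let $R$ be the worst-case regret of the algorithm. Put
$$t_j=T^{(1-2^{-j})/(1-2^{-B})}\quad(0\le j\le B),\qquad \xi_j=\frac1{100\sqrt{t_{j-1}}}\quad(1\le j\le B).$$
Then $\xi_jt_j=T^{\alpha_{B-1}}/100$. *Window $j$* is the part of the run after round $\lfloor t_{j-1}\rfloor$ and up to round $\lfloor t_j\rfloor$. By (I), $\xi_j$-small arms change the law of the run before window $j$ by at most $1/50$.

**Case $d\ge2$.**

*Step 1: nested instances.* Reserve $B$ disjoint groups of stream positions, each of the length of $\Phi$. By (1), some positions remain, and we fill them with neutral arms. Let
$$o_1=\tfrac1{4d}(1,\dots,1),\qquad \varrho_j=\frac{(\gamma/10)^{j-1}}{20d},\qquad Q_j=o_j+[-5\varrho_j,5\varrho_j]^d .$$
Given $o_j$ and an input $\pi_j$, group $j$ consists of the arms
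$$f(\lambda)=\tfrac12+\xi_j\varrho_j\,\phi\big((\lambda-o_j)/\varrho_j\big),\qquad\phi\in\Phi(\pi_j).$$
If $\pi_j$ is even, take $z_j$ from Lemma 5.2(1) and set $o_{j+1}=o_j+\varrho_jz_j$.

For $\lambda\in Q_{j+1}$, the point $(\lambda-o_j)/\varrho_j$ is within $\gamma/2$ of $z_j$ in every coordinate. So $Q_{j+1}\subseteq Q_j$, and every arm of group $j$ has $f\le1/2$ on $Q_{j+1}$. All the boxes lie in $Q_1=[0,1/(2d)]^d$. It follows that the null arm has $f_0\le1/4$ on them, and that the arms of group $j$ are $\xi_j$-small.

For even $\pi_1,\dots,\pi_{j-1}$ and any $\pi_j$, let $\mathcal I(\pi_1,\dots,\pi_j)$ be the instance with these $j$ groups and with all later groups neutral. Let $\Delta_j=\gamma\xi_j\varrho_j$. We may assume that
$$R\le\Delta_jt_j/200\quad\text{for all }j,$$
since otherwise $R\ge K^{-O(d\ell B)}T^{\alpha_{B-1}}$ and we are done.

*Step 2: the play reveals the parity.* Run the algorithm on $\mathcal I(\pi_1,\dots,\pi_j)$.

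If $\pi_j$ is even, apply (6) with $V'=1/2$ and $\lambda=o_{j+1}$. All terms are nonnegative, and each pull inside group $j$ contributes at least $\Delta_j$.

If $\pi_j$ is odd, take $z$ and $G$ from Lemma 5.2(2). Apply (6) with $V'=1/2+\xi_j\varrho_jG$ and $\lambda=o_j+\varrho_jz\in Q_j$. All terms are nonnegative, and each pull outside group $j$ contributes at least $\Delta_j$.

Guess "odd" when more than half of the first $\lfloor t_j\rfloor$ pulls are in group $j$, and "even" otherwise. By Markov's inequality, the guess is wrong with probability at most $4R/(\Delta_jt_j)\le1/50$.

*Step 3: each window needs its own passes.* Let $E_j$ be the event that window $j$ contains more than $k/4$ rewinds. Fix even $\pi_1,\dots,\pi_{j-1}$. We claim that for some even $\pi_j$, the event $E_j$ has probability at least $1/4$ on $\mathcal I(\pi_1,\dots,\pi_j)$.

Suppose not, and give Alice and Bob an input $\pi_j$. With public coins and no communication, they run the algorithm on $\mathcal I(\pi_1,\dots,\pi_{j-1})$ up to the start of window $j$. They then simulate window $j$ on $\mathcal I(\pi_1,\dots,\pi_j)$. The resulting run is within total variation $1/50$ of a true run on the latter instance. As soon as $E_j$ occurs, they stop and answer "odd". Otherwise they answer with the guess of Step 2.

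On odd inputs the error is at most $2/50$. On even inputs it is at most $1/4+2/50<1/3$. This contradicts (S) and proves the claim.

*Step 4: adding the windows.* Choose $\pi_1,\dots,\pi_B$ one after another by Step 3. For $j<B$, the groups after $j$ are $\xi_{j+1}$-small, and $E_j$ is determined by the run up to time $t_j$. So by (I), every $E_j$ has probability at least $1/4-1/50>1/5$ on the single instance $\mathcal I(\pi_1,\dots,\pi_B)$. The expected number of rewinds on that instance is at least $Bk/20=\Omega(d\ell B)$. For small $c$, this contradicts the bound on the passes.

**Case $d=1$.** Here $k=n$. For small $c$, the algorithm has either fewer than $k/4$ passes or fewer than $B/4$ passes.

*Fewer than $k/4$ passes.* Use Lemma 5.1(a). For each of her pairs $(1,\tau)$, Alice contributes the arm
$$f(\lambda)=\tfrac12+\tfrac18\big[y_\tau+s^0_\tau(\lambda-x_\tau)\big].$$
Bob does the same with $s^1_\tau$. The other positions hold copies of the null arm.

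Let $\sigma$ be the true path. The two arms labelled $\sigma$ have slopes of opposite signs, and both equal $V'=1/2+y_\sigma/8$ at $\lambda=x_\sigma$. So $\mathrm{OPT}\ge V'$. Every other arm has $f(x_\sigma)\le V'-\gamma_0/8$.

Suppose that $R\le\gamma_0T/800$. By (6) and Markov's inequality, with probability at least $0.98$ more than half of the pulls go to the arms labelled $\sigma$. By counting the pulls of arms whose label ends in an odd symbol, the players learn the parity of $p_k$. This contradicts (S). Hence $R\ge K^{-O(\ell)}T$.

*Fewer than $B/4$ passes.* This is the known obstacle without budgets, and we include a short argument. Start from the all-neutral instance. Let $E$ be the event that arm $i$ is not pulled in window $j$, and suppose that it has probability above $1/2$.

Raise the mean reward of $i$ by $\xi_j$. This leaves unchanged the conditional probability of $E$ given the run before the window. So $E$ still has probability at least $0.48$. Since $t_j/t_{j-1}\ge T^{2^{-B}}\ge4$, the window has at least $t_j/2$ rounds. Thus $R\ge\xi_jt_j/5=T^{\alpha_{B-1}}/500$, as required.

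If no such $i$ and $j$ exist, then every window pulls at least $K/2$ distinct arms in expectation. It therefore loads at least $K/2-M\ge K/4$ arms in expectation. A pass loads at most $K$ arms, so at least $B/4$ passes are made, a contradiction. ∎

**Theorem 5.4 (Main result).** *Assume (1). Let $0<\eta\le1/4$ and $T^\eta\ge K^{Cd\ell}$. The least number of passes with which an algorithm with memory $M$ can guarantee $R_T\le T^{1/2+\eta}$ is*
$$\Theta\Big(\frac{\log K}{\log M}+\log\frac1\eta\Big)\ \text{ if }d=1,\qquad\quad\Theta\Big(d\cdot\frac{\log K}{\log M}\cdot\log\frac1\eta\Big)\ \text{ if }d\ge2 .$$
*If $\log T\ge(d\log K)^5$, the same formulas with $\log\log T$ in place of $\log\frac1\eta$ give the least number of passes for $R_T\le(d\log T)^4\sqrt{KT}$.*

*Proof.* Note that $\eta\ge1/\log T$. For the upper bound, take $B=\lceil\log(1/\eta)\rceil$ in Theorem 4.6. Then $\alpha_B\le\frac12+2^{-B-1}\le\frac12+\frac\eta2$. By (1), the regret is at most $KT^{1/2+\eta/2}\le T^{1/2+\eta}$.

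For the lower bound, take $B=\max(1,\lfloor\frac13\log\frac1\eta\rfloor)$ in Theorem 5.3, and let $C\ge2C_1$. With fewer than $c\,\Pi(B)$ passes, the regret is at least $T^{\alpha_{B-1}-\eta B/2}$. If $B=1$, the exponent is at least $7/8>\frac12+\eta$. If $B\ge2$, then $\eta\le8^{-B}$, and so
$$\alpha_{B-1}-\tfrac12\ \ge\ 2^{-B-1}\ >\ \eta(1+B/2).$$
In both cases the regret exceeds $T^{1/2+\eta}$.

For the last statement, the upper bound is Theorem 4.6 with $B=\lceil\log\log T\rceil$, which gives regret $O(d^2\log^3T\sqrt{KT})$. For the lower bound, take $\eta=(\log T)^{-1/2}$. By (1) we have $\log K\ge C^2$, so $\eta\log T\ge(d\log K)^{5/2}\ge Cd\ell\log K$. The first statement therefore applies, and $(d\log T)^4\sqrt{KT}\le T^{1/2+\eta}$. ∎

## 6 Conclusion

We have found the order of the number of passes that a streaming bandit algorithm needs under budgets. Memory, which hardly matters without budgets, now enters through $\log K/\log M$. With one budget, progress can be certified in a single pass, and this cost is paid once. With two or more, it is paid at every scale of accuracy.

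The upper bounds hold throughout the range (1), but the matching lower bounds need a long horizon. A horizon polynomial in $K$ is enough when $d$ and $\eta$ are fixed and $M=K^{\Omega(1)}$. For $d\ge2$ and such horizons, we have not determined whether the whole factor $\log\log T$ is needed for regret $\tilde O(\sqrt{KT})$. Memory outside the range (1), and the leading constants, also remain open.

## Appendix

## A Proofs for Sections 3 and 4

We use the Azuma–Hoeffding inequality in the following form. A sum of $t$ martingale differences, each lying in an interval of length 2, exceeds $\sqrt{Lt}$ with probability at most $e^{-L/2}\le T^{-50}$.

**Proof of Lemma 3.1.** Let $\rho=1/2-6R_0/T$. If $\rho<1/4$, then $T<24R_0$ and there is nothing to prove. Otherwise, turn each outcome $(r,c)$ into the vector
$$\big(r/8,\ \ r/8+\rho-c_1,\ \dots,\ r/8+\rho-c_d\big)\in[-1,1]^D.$$
Round each coordinate randomly to $\pm1$, preserving its mean, and give the result to the max–min algorithm. We first analyse the run as if the budgets were not enforced.

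For a mixture $x$, let $e(x)=\max_j(c(x)_j-\rho)_+$. Then $\min_j\mu(x)_j=r(x)/8-e(x)$. Let $\mathrm{OPT}_\rho$ be the benchmark with $\rho$ in place of $1/2$. Diluting mixtures with the null arm shows that
$$8V\ge\mathrm{OPT}_\rho\ge2\rho\,\mathrm{OPT},\qquad r(x)\le\mathrm{OPT}_\rho\,(1+e(x)/\rho)\le\mathrm{OPT}_\rho+4e(x).$$

Now let $x$ be the empirical distribution of the pulls. With probability $1-O(1/T)$, the loss is at most $R_0$, and all realized sums are within $R_0$ of the sums of their conditional means. Then $r(x)-8e(x)\ge\mathrm{OPT}_\rho-16R_0/T$. It follows that $e(x)\le4R_0/T$ and $Tr(x)\ge T\cdot\mathrm{OPT}-28R_0$.

So each resource is consumed by at most $\rho T+5R_0\le T/2-1$, and the budgets never bind. The realized reward is at least $T\cdot\mathrm{OPT}-29R_0$. The failure event adds $O(1)$ to the regret. ∎

**Proof of Lemma 4.1.** *The routine.* Let $n_i$ be the number of pulls of $i\in S$ in this call. Let $\hat\mu_i$ be their mean, with $\hat\mu_i=0$ if $n_i=0$. Put $\omega_i=\sqrt{L/\max(1,n_i)}$ and $\tilde\mu_i=\hat\mu_i+\omega_i$. Before each round, compute
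$$\tilde g(\lambda)=\max_{i\in S}\lambda\cdot\tilde\mu_i,\qquad\tilde v=\min_\Lambda\tilde g,\qquad U=\{\lambda\in\Lambda:\tilde g(\lambda)\le\tilde v+\delta\}.$$
The set $U$ has nonempty interior relative to $\Lambda$, so it spans $\mathbb R^D$. Choose $\lambda_1,\dots,\lambda_D\in U$ with the largest absolute determinant, and let $e_1,\dots,e_D$ be the dual basis. By Cramer's rule, $|\lambda\cdot e_j|\le1$ for all $\lambda\in U$.

Let $\lambda^\circ$ minimize $\tilde g$. For $\lambda\in\Lambda$, put $s=\max(1,(\tilde g(\lambda)-\tilde v)/\delta)$. By convexity, $\lambda^\circ+(\lambda-\lambda^\circ)/s\in U$, and so $|\lambda\cdot e_j|\le2s-1$. Also $\tilde g(\lambda)\ge\tilde v+(s-1)\delta$. Hence $\tilde g(\lambda)\pm\frac\delta2\lambda\cdot e_j\ge\tilde v-\delta$ on all of $\Lambda$. By the minimax theorem, there are mixtures $x^{\pm j}$ on $S$ with
$$\tilde\mu(x^{\pm j})\pm\tfrac\delta2e_j\ge\tilde v-\delta.\tag{7}$$
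Let $\bar x$ be the average of these $2D$ mixtures, so that $\tilde\mu(\bar x)\ge\tilde v-\delta$.

If $\omega(\bar x)\le\delta/(4D)$, stop and return the level $v=\tilde v+\delta$ and the prices $\lambda_j$. Otherwise pull an arm drawn from $\bar x$. With fixed tie-breaking, all these objects are functions of the integer counts and sums, which occupy $O(D|S|)$ words.

*Correctness.* By a union bound, with high probability $\mu_i\le\tilde\mu_i\le\mu_i+2\omega_i$ throughout. Then (F1) holds because $\lambda_j\in U$.

At the stop, $2\omega(x^{\pm j})\le4D\,\omega(\bar x)\le\delta$. So (7) gives $\mu(x^{\pm j})\pm\frac\delta2e_j\ge v-3\delta$. Any $Z=\sum_j(\lambda_j\cdot Z)e_j$ with $\|Z\|_F\le\delta/2$ is a convex combination of the points $\pm\frac\delta2e_j$. The same combination of the $x^{\pm j}$ satisfies (F2).

*Length and loss.* The radii of the arms pulled in the first $t$ rounds sum to at most $3\sum_i\sqrt{Ln_i}\le3\sqrt{L|S|t}$. Each radius is at most $\sqrt L$. By Azuma–Hoeffding, with high probability the values $\omega(\bar x)$ over those rounds sum to at most $4L\sqrt{|S|t}$. Each of these values exceeds $\delta/(4D)$, and so $t\le t^*$.

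In each round, $\mu(\bar x)\ge V(S)-\delta-2\omega(\bar x)$. By Azuma–Hoeffding again, the loss is at most
$$t(V-V(S)+\delta)+9L\sqrt{|S|t}\ \le\ t^*(V-V(S)+2\delta).$$
We used $O(T^3)$ concentration bounds, so the failure probability is at most $T^{-10}$. ∎

**Proof of Lemma 4.2.** Let $z_j=\lambda_j\cdot Z$, and let $\bar z$ be their average. One pull changes each of them by at most $6\le A$. So at the stop, $z_j\le2A$ and $\bar z\ge-2A$. Hence
$$\|Z\|_F=2\sum_j(z_j)_+-D\bar z\le6DA.$$

Consider a random walk whose steps $X$ lie in an interval of length 2 and have mean at most $-\delta$. Hoeffding's lemma gives $Ee^{2\delta X}\le1$. By the maximal inequality for nonnegative supermartingales, the walk ever reaches $A$ with probability at most $e^{-2\delta A}=e^{-2L}$. Applied to each $z_j$, this proves part 1.

In part 2, the same bound applied to $-\bar z$ shows that $\bar z$ ever reaches $-A$ with probability at most $e^{-2L}$. After $n_0=\lceil2L/\delta^2\rceil$ steps, the unstopped walk $\bar z$ has mean at least $n_0\delta\ge2A$. It is below $A$ with probability at most $e^{-n_0\delta^2/8}\le e^{-L/4}$. Outside these two events, the arm is flagged. ∎

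**Proof of Lemma 4.3.** Fix an optimal mixture supported on at most $D$ arms, for instance a basic optimal solution. Let $F$ be a bad frame in the list. Some arm $i$ in the support has $\bar\lambda\cdot\mu_i\ge V>v+2\delta$, and we charge $F$ to this arm.

By (F1), arm $i$ was not in $S$ when $F$ was made. By Lemma 4.2(2), every test of $i$ against $F$ flags it. After $h$ charges, the next screening pass selects $i$ with probability 1, because $M^{h/2}\ge K$. The arm is then never charged again. ∎

**Proof of Lemma 4.4.** Let $F_1,F_2,\dots$ be the list, so that screening pass $s$ uses $F_1,\dots,F_s$. Given the history before that pass, the selections of different arms are independent. Arm $i$ is selected with probability
$$q_i^s=E\min(1,M^{N_i/2}/K).$$
Here $N_i$ is a sum of independent Bernoulli variables with means $p_i(F_1),\dots,p_i(F_s)$, where $p_i(F)$ is the probability that a test against $F$ flags $i$. Put $q_i^0=1/K$ and $\Sigma_s=\sum_iq_i^s$. One more flag multiplies the quantity inside the expectation by at most $\sqrt M$. Therefore
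$$q_i^{s+1}\le q_i^s\big(1+\sqrt M\,p_i(F_{s+1})\big).\tag{8}$$

By Sauer's lemma, open halfspaces of $\mathbb R^D$ cut out at most $(K+1)^{D+1}\le T^{4D}$ subsets of $\mu_1,\dots,\mu_K$. A subset of $q^s$-mass above $DL$ contains no selected arm with probability at most $e^{-DL}$. So, with high probability, every open halfspace that contains no arm selected in pass $s$ has $q^s$-mass at most $DL$. For $s=0$ this mass bound is trivial.

By (F1), each of the $D$ halfspaces $\{\mu:\lambda_j\cdot\mu>v\}$ of $F_{s+1}$ is of this kind. Arms outside their union have $p_i(F_{s+1})\le De^{-2L}$ by Lemma 4.2(1). Summing (8) over the arms gives
$$\Sigma_{s+1}\le\Sigma_s+\sqrt M\,(D^2L+KDe^{-2L})\le\Sigma_s+2\sqrt MD^2L.$$

By a Chernoff bound, pass $s$ selects at most $2\Sigma_s+L$ arms, except with probability $e^{-L}$. A checking pass adds at most two arms. Hence $|S|=O(P^2D^2L\sqrt M)$. We store $O(P)$ frames of $O(D|S|)$ words each, and this dominates all other storage. ∎

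**Proof of Lemma 4.5.** A frame of accuracy 1 has $u\ge-1$ and $W_i\le5$. So (3) holds for every $\lambda_0$.

*Step 1: the measurements.* One pull changes $\lambda_j\cdot Z$ by at most $5\le n_1\epsilon$. At the stop, $\sum_j|\lambda_j\cdot Z|\le4n_1\epsilon$, so the repair is well defined. With high probability, $\|\hat\mu_i-\mu_i\|_\infty\le\omega_i$ for all $i$.

If arm $i$ was pulled $n_1$ times, then $\omega_i\le\delta'$. If it was pulled $n<n_1$ times, then $n_1\epsilon\le n(W_i+\omega_i)$. In that case
$$\omega_i\le\delta'\sqrt{n_1/n}\le\delta'n_1/n\le(\delta'/\epsilon)(W_i+\omega_i),$$
which gives $\omega_i\le2\delta'W_i/\epsilon$. Put $\theta=\delta/(23\epsilon)\le1/2$. In both cases, $\omega_i\le\delta'+\theta W_i/12$.

Since $S$ only grows, $v\ge V(S)\ge u-3\epsilon$. So (3) gives, for all $i$,
$$\theta(\lambda_0\cdot\mu_i-v)\le\delta-\theta W_i/4\le2\delta-3\omega_i.\tag{9}$$

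*Step 2: acceptance.* If the frame is good, then a price that attains $V$ lies in $I(v+2\delta)$, and the pass accepts.

Conversely, suppose that $\lambda\in I(v+2\delta)$. Then $\lambda\cdot\mu_i-v\le2\delta+2\omega_i$ for all $i$. Together with (9), this gives $((1-\theta)\lambda+\theta\lambda_0)\cdot\mu_i\le v+4\delta$ for all $i$. So acceptance implies $V\le v+4\delta$.

*Step 3: the new anchor.* Let the next frame have level $v'$ and prices $\lambda_1',\lambda_2'$. Then
$$v-3\delta\le v'\le V+3\delta\le v+7\delta.$$
The arms that cut out $I(v+7\delta)$ are now in $S$. So (F1) places both new prices in that interval.

Fix any arm $i$. Put $a_j=\lambda_j'\cdot\mu_i-v'$, $W_i'=\max_j|a_j|$ and $E=10\delta+2\omega_i$. Since $\lambda_j'\in I(v+7\delta)$, we have $a_j\le E$. Hence $|a_j|\le2E-a_j$, and therefore $a_1+a_2\le3E-W_i'$.

Let $\lambda_0'=\frac{1-\theta}2(\lambda_1'+\lambda_2')+\theta\lambda_0$. By (9) and $v-v'\le3\delta$,
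$$\lambda_0'\cdot\mu_i-v'\le\tfrac32E-\tfrac14W_i'+(2\delta-3\omega_i)+3\delta=20\delta-\tfrac14W_i'.$$
This is (3) for the new frame. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Let $\theta_j=q^{j^2}$. We read a string from left to right, starting at $x=y=0$.

- For (a), start with $s^0=1$ and $s^1=-1$. At position $j$, the active slope $s$ is $s^{j\bmod2}$, and $\kappa_j=q^j$.
- For (b), there is a single slope $s$, initially $0$, and $\kappa_j=(-q)^j$.

On reading the symbol $e$ at position $j$, update in this order:
$$x\leftarrow x+\theta_je,\qquad y\leftarrow y+\theta_j(se+\kappa_je^2),\qquad s\leftarrow s+2\kappa_je.$$
The slopes stay in $[-2,2]$. In total, the positions after $j$ change $x$ by at most $2m\theta_{j+1}$, change $y$ by at most $6m\theta_{j+1}$, and change each slope by at most $4mq^{j+1}$. Taking $j=0$ gives the stated ranges.

Let $\sigma$ and $\tau$ first differ at position $j$, and consider the slope that is active there. Just after position $j$, expanding the updates gives
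$$y_\sigma-y_\tau-s_\tau(x_\sigma-x_\tau)=\kappa_j\theta_j(\sigma_j-\tau_j)^2,\qquad|x_\sigma-x_\tau|\le m\theta_j.$$
The later positions change the left side of the equation by at most
$$12m\theta_{j+1}+8m\theta_{j+1}+4m^2q^{j+1}\theta_j\ \le\ 24m^2q\cdot q^j\theta_j\ \le\ q^j\theta_j/2.$$
So its final value has the sign of $\kappa_j$, and absolute value at least $q^j\theta_j/2\ge\gamma_0$. ∎

**Proof of Lemma 5.2.** Split the $k=gn$ steps into $g$ blocks. Block $i$ has the true start $p^{(i)}=p_{(i-1)n}$ and the true path $\sigma^i\in[m]^n$. Put $p^{(g+1)}=p_k$. Since $n$ is even, every block begins with a step of Alice's.

We use variables $(X_i,Y_i)$ for $1\le i\le g$, and $(u_i,u_i')$ for $2\le i\le g$. These are $4g-2\le d$ of the coordinates of $z$. With the numbers from Lemma 5.1(b), define the affine functions
$$H_i(\tau)=Y_i-y_\tau-s_\tau(X_i-x_\tau),\qquad G_i(p)=u_i'-\frac{2p}mu_i+\frac{p^2}{m^2}\quad(2\le i\le g).$$
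Define also the constants $G_1(p)=(p-1)^2/m^2$ and $G_{g+1}(p)=p\bmod2$.

For each block $i$ and each of their own pairs $(p,\tau)$, the players write down
$$\text{Alice: }\ -H_i(\tau)-2m^2G_i(p)+\gamma_0G_{i+1}(\tau_n),\qquad\text{Bob: }\ H_i(\tau)-2m^2G_i(p).$$
Each player has exactly $gm^{n/2+1}\le d\sqrt K$ functions, labelled by $(i,p,\tau)$.

*Even input.* Set $(X_i,Y_i)=(x_{\sigma^i},y_{\sigma^i})$, $u_i=p^{(i)}/m$ and $u_i'=u_i^2$, and set the unused coordinates to zero. This point lies in $[-1,1]^d$. There we have $|H_i(\tau)|\le1$, and $G_i(p)=(p-p^{(i)})^2/m^2$ for $i\le g$. All values $G_i(p)$ lie in $[0,1]$, and $G_i(p^{(i)})=0$ for all $i\le g+1$. Every function is at most zero at this point:

- If $p\ne p^{(i)}$, its value is at most $1-2+\gamma_0<0$.
- If $p=p^{(i)}$ and $\tau\ne\sigma^i$, Lemma 5.1(b) gives $H_i(\tau)\ge\gamma_0$ for a pair of Alice's, and $H_i(\tau)\le-\gamma_0$ for a pair of Bob's.
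- If $(p,\tau)=(p^{(i)},\sigma^i)$, all terms vanish.

*Odd input.* Let $\zeta=\gamma_0/(4m^2)$. Let $\Gamma_i$ be the affine function $G_i(p^{(i)})$, so that $\Gamma_1\equiv0$ and $\Gamma_{g+1}\equiv1$. The two functions labelled $(i,p^{(i)},\sigma^i)$ sum to $4m^2(\zeta\Gamma_{i+1}-\Gamma_i)$. Give both of them the weight $\zeta^{i-1}$. The weighted sum over all blocks telescopes to $4m^2\zeta^g$, and the total weight is at most 4. So some convex combination is a constant of at least $m^2\zeta^g$.

*Normalization.* Subtract $\zeta^g$ from every function. The absolute values of its coefficients then sum to at most $8m^2+4\le9m^2$. Divide by $9m^2$, and put $\gamma=\zeta^g/(9m^2)=K^{-O(d\ell)}$. Finally, add the $2d$ functions $(\pm z_j-2)/3$ to Alice's part. They are at most $-1/3$ on $[-1,1]^d$, so part 1 holds.

For part 2, the added functions ensure that $\max_\phi\phi$ attains its minimum $G$ at some point $z$. We have $G\le\max_\phi\phi(0)\le1$, so $z\in[-5,5]^d$. The convex combination found above gives $G\ge\gamma$. At an unconstrained minimizer, zero is a convex combination of the gradients of the active functions. The same combination of those functions is identically $G$. ∎
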